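# Bandits meet the Memory Wall: A Phase Transition in Learning to Allocate Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Glassner and Crammer learn to divide a cache among $N$ threads with hit rates $\gamma_i m_i^\beta$, but score their cache experiments in instructions per cycle (IPC). We ask how hard it is to learn the allocation that maximizes total IPC. We assume a known shared exponent $\beta\in(0,1)$, fixed unknown $\gamma_i\in[0,1]$, and one independent hit-or-miss observation per thread and round. The answer depends on the ratio $\kappa$ of memory latency to cache latency, and changes at an explicit value $\kappa^*(\beta)$. For fixed $N$ and $\kappa$, the minimax regret over $T$ rounds has order $\log T$ below $\kappa^*$, $T^{1/3}$ at $\kappa^*$, and $\sqrt T$ above it. We determine the regret for all $N\ge2$, $T$ and $\kappa\le\kappa_0$, crossover included, up to factors depending only on $\beta$ and $\kappa_0$. The number of threads enters only through an additive logarithmic term. A plug-in algorithm with exact offline maximization attains the bound with $O(\log T)$ reallocations.

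## 1 Introduction

Consider a radar unit that runs the same threads on every frame, over one shared cache. Its cache manager counts hits, but its owner cares about the work completed. A thread that often misses spends most of its time waiting for memory, so one miss fewer hardly changes its speed. For a thread that rarely misses, the same saving matters a great deal. Speed is therefore a *convex* function of the hit rate, while the hit rate is a *concave* function of the allocation.

Both curves appear in the work of Glassner and Crammer [1]. Their algorithms and regret bounds concern the hit rate $\gamma_i m_i^\beta$. Their cache experiments report IPC, with memory about 20 times slower than cache. We study the learning problem that results from composing the two curves.

Let $\kappa$ be the latency ratio, and put
$$\kappa^*=\frac{1+\beta}{1+\beta-2^\beta(1-\beta)},\qquad \varepsilon=\kappa-\kappa^*,$$
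$$\Phi(T,\varepsilon)=\begin{cases}|\varepsilon|^{-1}\ln\big(1+|\varepsilon|T^{1/3}\big),&\varepsilon<0,\\[2pt] T^{1/3}+\sqrt{\varepsilon T},&\varepsilon\ge0.\end{cases}$$
In the model of Section 3, with known shared $\beta$ and $1\le\kappa\le\kappa_0$, we prove that the minimax regret is
$$N\ln\big(1+T/N^\beta\big)+\Phi(T,\varepsilon)$$
up to factors depending only on $\beta$ and $\kappa_0$.

The transition does not occur where concavity is lost. For $\beta=0.1$, a value used in the synthetic experiments of [1], the objective can be non-concave once $\kappa>5.5$. Yet the regret stays logarithmic until $\kappa^*\approx8.1$. At $\kappa=20$, the minimax regret is logarithmic only for $\beta$ below about $0.039$.

Section 2 reviews earlier work. Section 3 defines the problem and proves the inequality that locates $\kappa^*$. Section 4 presents and analyzes the algorithm, Section 5 proves the matching lower bound, and Section 6 concludes.

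## 2 Related work

Glassner and Crammer [1] state hit-rate regret bounds of order $T^{2/3}$ and $T^{(1+\beta)/2}$, up to logarithms. Lattimore, Crammer and Szepesvári [2] introduced semi-bandit allocation with capped linear curves, and Dagan and Crammer [3] obtained logarithmic regret for that model.

The closest recent work is by Bachoc, Cesa-Bianchi, Cesari and Colomboni [4]. Their success curves are known and their objective is linear in unknown means. For concave power curves they prove an $O(\log^2T)$ bound whose constant grows as the smallest mean vanishes. For arbitrary monotone curves they obtain the worst-case rate $N\sqrt T$, up to logarithms. IPC is neither linear in the unknowns nor concave in the allocation, so these results do not apply to it. Our problem reduces to the hit-rate problem at $\kappa=1$. There our upper bound is $O(N\log T)$ uniformly in the coefficients, which improves [1] and the Bernoulli, shared-exponent case of [4].

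Fontaine, Mannor and Perchet [5] study concave rewards with noisy *gradient* feedback. Their rates depend on a Łojasiewicz exponent, and a quartic maximum gives $T^{1/3}$ up to logarithms. The link between curvature and fast rates for plug-in rules is also known from online linear optimization [6]. Here flatness is not an assumption. We find the latency ratio at which it first appears, and the rate on both sides of it.

Architects have long compared hit-rate and IPC objectives for shared caches [7], but we know of no regret analysis for IPC in this model. We borrow two classical ideas: comparing utility curves through $-U''/U'$, from Pratt [8], and proving uniqueness through a monotone gradient field, from Rosen [9]. The lower bounds use the methods of Le Cam and Assouad [10].

## 3 Problem Setting

There are $N\ge2$ threads and a divisible cache of size 1. On round $t$ an algorithm, possibly randomized, chooses $\vec m_t\ge0$ with $\sum_i m_{t,i}\le1$. It then observes independent bits with means $\gamma_i m_{t,i}^\beta$. The vector $\vec\gamma\in[0,1]^N$ is fixed and unknown, while $\beta\in(0,1)$ and $\kappa$ are known.

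Measure time in units of the cache latency. By the formula of [1], a thread with mean hit rate $h$ has IPC
$$\frac1{\kappa(1-h)+h}=\frac{1+c\,G(h)}{\kappa},\qquad c=1-\frac1\kappa,\quad G(h)=\frac h{1-ch}.$$
We add the IPCs of the threads. Up to a shift and the factor $c/\kappa$, the objective is then
$$J(\vec\gamma,\vec m)=\sum_iU_{\gamma_i}(m_i),\qquad U_\gamma(m)=G(\gamma m^\beta).$$
Let $\Delta(\vec m)=\max J(\vec\gamma,\cdot)-J(\vec\gamma,\vec m)$. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta(\vec m_t)$.

Throughout, $1\le\kappa\le\kappa_0$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$ and $\kappa_0$. We write $\varepsilon_\pm=\max(\pm\varepsilon,0)$, and $|\vec x|$ for the $\ell_1$ norm. Put
$$c^*=1-1/\kappa^*=2^\beta\frac{1-\beta}{1+\beta}.$$
Then $c-c^*$ has the sign and the order of magnitude of $\varepsilon$.

**Marginal returns.** With $v=c\gamma m^\beta$ we have $U_\gamma'(m)=\beta\gamma m^{\beta-1}(1-v)^{-2}$, and
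$$-\frac{\partial\ln U'_\gamma}{\partial\ln m}=Q(v):=1-\beta-\frac{2\beta v}{1-v},\qquad \frac{\partial\ln U'_\gamma}{\partial\ln\gamma}=\frac{1+v}{1-v}.\tag{1}$$
Both derivatives are bounded. The function $Q$ decreases, with $-Q'\asymp1$, and vanishes at $v_0=(1-\beta)/(1+\beta)$. Thus $\kappa^*$ is the ratio at which a thread with $\gamma=1$ reaches its inflection point on exactly *half* of the cache.

**Optimal allocations.** For $\vec\gamma\ne0$ let
$$p=\frac1{1-\beta},\qquad \rho=\|\vec\gamma\|_p\le N^{1-\beta},\qquad a_i=(\gamma_i/\rho)^p.$$
By Hölder's inequality, $\vec a$ maximizes the total hit rate, with value $\rho$ [1, Lemma 1].

Any maximizer $\vec u$ of $J$ uses the whole cache, and $u_i>0$ exactly when $\gamma_i>0$. On these threads $U'_{\gamma_i}(u_i)$ equals a common *price* $\lambda$. Since $h\le G(h)\le\kappa_0h$ and $1\le G'\le\kappa_0^2$,
$$u_i\asymp a_i,\qquad\lambda\asymp\rho,\qquad\rho\le\max J\le\kappa_0\rho.\tag{2}$$
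At $\vec a$ the marginal returns are $\beta\rho\,G'(\rho a_i)$. For $\kappa>1$ they differ whenever the positive coefficients do, so an algorithm converging to $\vec a$ then has linear regret.

The gradient of $J$ need not be monotone. The next lemma shows that its *logarithm* is monotone on the simplex up to $\kappa^*$.

**Lemma 1.** *Let $\vec\gamma\in(0,1]^N$. Let $\vec u$ and $\vec u+\vec x$ have positive coordinates summing to 1. Then*
$$\sum_ix_i\ln\frac{U'_{\gamma_i}(u_i)}{U'_{\gamma_i}(u_i+x_i)}\ \ge\ C^{-1}\big(|\vec x|^4+\varepsilon_-|\vec x|^2\big)-C\varepsilon_+|\vec x|^2 .$$

*Proof.* Let $b=(1+\beta)/2<1$ and
$$\varphi(m)=(1-\beta)\frac{b(1-2m)}{1+b(1-2m)}.$$
Then $\varphi(1/2)=0$, $-\varphi'\asymp1$ and $\varphi(0)<(1-\beta)/2$. We have $c^*m^\beta=v_0(2m)^\beta$, and convexity gives $(2m)^{-\beta}\ge1+\beta(1-2m)$. Substituting in (1) gives $Q(c^*m^\beta)\ge\varphi(m)$.

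For $m$ below a constant $m_0$ we have $Q(c\gamma m^\beta)\ge(1-\beta)/2$. For $m\ge m_0$ we have $Q(c\gamma m^\beta)\ge Q(cm^\beta)$, and $Q(c^*m^\beta)-Q(cm^\beta)$ has the sign and order of $\varepsilon$. In both cases
$$\frac{Q(c\gamma m^\beta)}m\ \ge\ \frac{\varphi(m)+C^{-1}\varepsilon_-}m-C\varepsilon_+ .$$

The left side of the lemma equals $\int_0^1\sum_iQ(c\gamma_im_i^\beta)x_i^2/m_i\,d\tau$, where $\vec m=\vec u+\tau\vec x$. Since $\sum x_i^2/m_i\ge|\vec x|^2\ge\sum x_i^2$, it remains to show that $B=\sum_i\varphi(m_i)x_i^2/m_i$ satisfies $\int_0^1B\,d\tau\gtrsim|\vec x|^4$.

Fix $\tau$ and relabel so that $m_1\ge m_2\ge\cdots$. Put $L=\sum_{j\ge2}|x_j|$. As $\sum x_i=0$, we have $L\ge|x_1|$ and $L\ge|\vec x|/2$. By Cauchy–Schwarz, the terms with $j\ge2$ contribute at least $\varphi(m_2)L^2/(1-m_1)$.

If $m_1\le1/2$, this gives $B\gtrsim(\frac12-m_2)L^2$. If $m_1=(1+y)/2$ with $y>0$, then
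$$\frac B{L^2}\ge\frac{\varphi(m_2)}{1-m_1}+\frac{\varphi(m_1)}{m_1}=\frac{\varphi(m_2)-\varphi(1-m_1)}{1-m_1}+\frac{4(1-\beta)b(1-b)y^2}{(1-y^2)(1-b^2y^2)}.$$
The right side is $\gtrsim(1-m_1-m_2)+y^2$. So in both cases $B\gtrsim(\frac12-m_2)^2|\vec x|^2$.

Let $\mathcal C$ be the set of allocations that split the cache evenly between two threads. The $\ell_1$ distance from $\vec m$ to $\mathcal C$ is at most $4(\frac12-m_2)$. Points of $\mathcal C$ are at least 1 apart, and the segment has length $|\vec x|\le2$. Hence it meets at most three balls of radius $|\vec x|/16$ centered in $\mathcal C$, each for a $\tau$-interval of length at most $1/8$. For all other $\tau$ we have $B\gtrsim|\vec x|^4$. ∎

For two maximizers the left side of Lemma 1 is zero. So the maximizer is unique for every $\vec\gamma\neq0$ when $\kappa\le\kappa^*$. When $\kappa>\kappa^*$, the even split between two threads with $\gamma=1$ is a local minimum, and the maximizers come in mirror-image pairs.

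## 4 Algorithm

The algorithm in Figure 1 treats its estimates as correct. It also reserves for each thread a share that shrinks as hits accumulate. It does not need to know $T$.

> **Input:** $\beta,\kappa$. Start with $m_i=1/N$.
>
> **For** epochs $\ell=0,1,2,\dots$, with $n=2^\ell$:
>
> - **Execute** $\vec m$ for $n$ rounds. Let $H_i$ count the hits of thread $i$ in this epoch.
> - **Estimate** $g_i=H_i/(nm_i^\beta)$ and $\hat\gamma_i=\min\{g_i,1\}$.
> - **Optimize:** let $\hat u$ maximize $J(\hat\gamma,\cdot)$, with $\hat u$ uniform if $\hat\gamma=0$.
> - **Reallocate:** with $S=N+\sum_iH_i$, set $m_i=\big(1-\frac N{2S}\big)\hat u_i+\frac1{2S}$.
>
> *Figure 1: Plug-in allocation for total IPC.*

**Theorem 1.** *For all $N\ge2$, $T\ge1$, $\kappa\in[1,\kappa_0]$ and $\vec\gamma\in[0,1]^N$, the algorithm of Figure 1 satisfies*
$$\mathcal R_T\lesssim N\ln(1+T/N^\beta)+\Phi(T,\varepsilon).$$

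We first bound the cost of one plug-in step. Assume $\vec\gamma\ne0$, since otherwise there is no regret. Define
$$e(y,y')=(y-y')(y^{p-1}-y'^{\,p-1})\asymp(y^{p/2}-y'^{\,p/2})^2,$$
$$W(q)=\min\{q^{2/3},\,q/\varepsilon_-\}+\sqrt{\varepsilon_+q},$$
where $q/0=\infty$. The function $W$ is concave and increasing, with $W(0)=0$. A function with second derivative $O(y^{p-2})$ has first-order Taylor remainder $O(e(y,y'))$.

**Lemma 2.** *Let $g_i\ge0$ be independent, bounded random variables with means $\gamma_i$, and obtain $\hat u$ from them as in Figure 1. Put*
$$\mathcal E=\rho^{1-p}\sum_ie(\gamma_i,g_i),\qquad\sigma^2=\rho^{-1}\sum_ia_i^{2\beta}\,\mathrm{Var}\,g_i .$$
*Then $\mathbb E\Delta(\hat u)\lesssim\mathbb E\mathcal E+W(\sigma^2)$.*

*Proof.* Let $\eta$ be a small constant, chosen last. If $\mathcal E\ge\eta\rho$, then $\Delta(\hat u)\lesssim\mathcal E$ by (2). So assume $\mathcal E<\eta\rho$.

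Clipping only reduces $e(\gamma_i,\cdot)$. The triangle inequality for the vectors $(\gamma_i^{p/2})$ and $(\hat\gamma_i^{p/2})$ therefore gives $\|\hat\gamma\|_p\in[\rho/2,2\rho]$. By (2), the prices $\lambda$ of $\vec u$ and $\hat\lambda$ of $\hat u$ lie in an interval $\Lambda=[\rho/C_0,C_0\rho]$.

*Step 1: light coefficients.* Call $y\in[0,1]$ *light* if $y^p\le\eta_0\rho^{p-1}$, for a small constant $\eta_0$. Let $y>0$ and $\mu\in\Lambda$, and write $h=ym^\beta$ and $z=y^p(\beta/\mu)^{p-1}$. Then
$$\big(U'_y(m)/\mu\big)^{p-1}=\frac{z}{h(1-ch)^{2(p-1)}}.$$
For light $y$ the number $z$ is small. The right side then crosses 1 exactly once for $h\in(0,1]$, at a point that depends smoothly on $z$, uniformly in $c$.

So $U_y(m)-\mu m$ has a unique stationary point $d(y,\mu)$ on $\{m: ym^\beta\le1\}$, where it takes its maximum $\pi(y,\mu)$. Both $\mu d=\beta hG'(h)$ and $\pi=G(h)-\beta hG'(h)$ are smooth functions of $z$ that vanish at 0, with bounded derivatives. We set $d=\pi=0$ for $y=0$. Consequently $\partial_\mu\pi=-d$ and $|\partial_y^2\pi|\lesssim\rho^{1-p}y^{p-2}$.

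Let $y,y'$ be light, with $d'=d(y',\mu)\le1$. The function $y\mapsto U_y(d')-\mu d'$ is convex and tangent to $\pi(\cdot,\mu)$ at $y'$. Hence
$$U_y(d')-\mu d'\ \ge\ \pi(y,\mu)-C\rho^{1-p}e(y,y').\tag{3}$$

*Step 2: all coefficients light.* If all $\gamma_i$ and $\hat\gamma_i$ are light, then $\hat u_i=d(\hat\gamma_i,\hat\lambda)$ and $\max J\le\hat\lambda+\sum_i\pi(\gamma_i,\hat\lambda)$. Summing (3) gives $\Delta(\hat u)\lesssim\mathcal E$.

This covers $\rho\ge C_1$, because the coefficients are at most 1. It also covers $\rho\le1/C_1$, because they are at most $2\rho$. From now on $\rho\asymp1$.

Choose a constant $\eta_1\le1/2$ such that every $y\le2\eta_1$ is light and has $d(y,\mu)\le1$ on $\Lambda$. Call thread $i$ *heavy* if $\gamma_i>\eta_1$. There are $O(1)$ heavy threads. For small $\eta$, heavy threads have $\hat\gamma_i\ge\eta_1/2$, so $u_i,\hat u_i\asymp1$. All other threads have $\hat\gamma_j=g_j\le2\eta_1$. We may thus assume that a heavy thread exists.

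*Step 3: pooling the other threads.* With $j$ ranging over the threads that are not heavy, put
$$Z(\mu)=\sum_j\big[d(\hat\gamma_j,\mu)-d(\gamma_j,\mu)\big],\qquad Z_0(\mu)=\sum_j\partial_yd(\gamma_j,\mu)(g_j-\gamma_j),$$
$$\delta=\sum_{i\text{ heavy}}|g_i-\gamma_i|+\sup_\Lambda|Z_0|.$$
Since $|\partial_y^2d|\lesssim y^{p-2}$, we have $|Z|\lesssim\delta+\mathcal E$ on $\Lambda$.

The variable $\delta$ is defined whether or not $\mathcal E<\eta\rho$. We have $\sup Z_0^2\lesssim\int_\Lambda(Z_0^2+Z_0'^2)$, and $|\partial_yd|+|\partial_\mu\partial_yd|\lesssim y^{p-1}$. Independence therefore gives
$$\mathbb E\delta^2\lesssim\sum_i\gamma_i^{2p-2}\,\mathrm{Var}\,g_i\asymp\sigma^2.\tag{4}$$

Let $D_i=U_{\gamma_i}-U_{\hat\gamma_i}$. As $\hat u$ maximizes $J(\hat\gamma,\cdot)$,
$$\Delta(\hat u)\le\sum_i\big[D_i(u_i)-D_i(\hat u_i)\big].$$
A heavy thread contributes $O(\delta|u_i-\hat u_i|)$. For the others let $P_j=\pi(\gamma_j,\cdot)-\pi(\hat\gamma_j,\cdot)$. Applying (3) twice,
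$$D_j(u_j)-D_j(\hat u_j)\le P_j(\lambda)-P_j(\hat\lambda)+Ce(\gamma_j,g_j).$$
Since $\sum_jP_j'=Z$, we obtain
$$\Delta(\hat u)\lesssim\mathcal E+\delta X,\qquad X=|\lambda-\hat\lambda|+\sum_{i\text{ heavy}}|u_i-\hat u_i|\lesssim1.$$

*Step 4: stability.* If $\delta\le\mathcal E$, then $\delta X\lesssim\mathcal E$. If $\delta$ exceeds a small constant, then $\delta X\lesssim W(\delta^2)$. In the remaining case $\delta$ is small and $|Z|\lesssim\delta$.

Give each heavy thread $\hat u_i$ and each other thread $d(\gamma_j,\hat\lambda)$. These shares sum to $1-Z(\hat\lambda)$. Rescale them to sum to 1, and call the result $\vec u+\vec x$. By (1), every thread with $\gamma_i>0$ has
$$\ln U'_{\gamma_i}(u_i+x_i)=\ln\hat\lambda+O(\delta).$$
Apply Lemma 1 to these threads. Since $\sum x_i=0$, its left side is $O(\delta|\vec x|)$. Hence
$$|\vec x|\lesssim\min\{\delta^{1/3},\delta/\varepsilon_-\}+\sqrt{\varepsilon_+}.$$

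For a heavy thread, $|u_i-\hat u_i|\le|x_i|+O(\delta)$ and $\lambda-\hat\lambda=U'_{\gamma_i}(u_i)-U'_{\hat\gamma_i}(\hat u_i)$. So $X\lesssim|\vec x|+\delta$, and again $\delta X\lesssim W(\delta^2)$. The lemma follows from (4) and Jensen's inequality. ∎

*Proof of Theorem 1.* Call an epoch *mature* if $n\rho\ge N$. Epoch 0 is never mature. Consider a mature epoch with allocation $\vec m$, and put
$$A_i=n\rho a_i,\qquad M_i=n\rho m_i,\qquad\nu_i=n\gamma_im_i^\beta=A_i^{1-\beta}M_i^\beta.$$
Given the past, the $H_i$ are independent binomials with means $\nu_i$. Threads with $\gamma_i=0$ have $g_i=0$ and contribute nothing below.

We have $m_i\ge1/(2S)$, where $S$ comes from the previous epoch. Given the past of that epoch, $S-N$ is a sum of independent bits with mean at most $n\rho$. Hence $\mathbb EM_i^{-r}\lesssim1$ for each fixed $r>0$.

*Estimation error.* A binomial $H$ with mean $\nu$ has $\mathbb E|H-\nu|^r\lesssim\nu^{r/2}$ for $\nu\ge1$, and $\mathbb EH^p\lesssim\nu$ for $\nu<1$. Therefore
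$$\mathbb E\,e(1,H/\nu)\lesssim\nu^{-1}+\nu^{1-p}\mathbf 1_{\nu<1},\qquad\mathbb E(H/\nu)^p\lesssim1+\nu^{1-p}\mathbf 1_{\nu<1}.$$
Also $A_i/\nu_i=(a_i/m_i)^\beta$ and $A_i\nu_i^{1-p}=\nu_iM_i^{-\beta p}$. Using $\mathrm{Var}\,g_i\le\gamma_i/(nm_i^\beta)$ as well, we get
$$\mathbb E\mathcal E\lesssim\frac1n\sum_i\Big[1+\mathbb E\Big(\frac{a_i}{m_i}\Big)^\beta\Big],\qquad\mathbb E\sigma^2\le\frac1n\sum_ia_i\,\mathbb E\Big(\frac{a_i}{m_i}\Big)^\beta,\qquad\mathbb E\|g\|_p^p\lesssim\rho^p.\tag{5}$$

*No thread is starved.* We show that the allocation $\vec m'$ following a mature epoch has $\mathbb E(a_i/m_i')^\beta\lesssim1$.

If $H_i\ge\nu_i/2$, then $\hat\gamma_i\ge\gamma_i/2$. By (2), $m_i'\ge\hat u_i/2\gtrsim a_i(\rho/\|g\|_p)^p$, and the last bound in (5) applies.

Otherwise $a_i/m_i'\le2a_iS$, with $S$ now from the current epoch. Given the past, this event has probability at most $e^{-\nu_i/8}\lesssim\nu_i^{1-p}$ and is independent of $S-H_i$. On it, $H_i\le n\rho$. Its conditional contribution is therefore $O(A_i^\beta\nu_i^{1-p})=O(M_i^{-\beta(p-1)})$, which has bounded expectation.

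If the previous epoch is mature too, (5) and Lemma 2 now give
$$\mathbb E\Delta(\hat u)\lesssim N/n+W(1/n).\tag{6}$$
In all other epochs $n\rho<2N$, and (6) follows from $\Delta\lesssim\rho$.

*Cost of the reserve.* Shrinking $\hat u$ by the factor $1-N/(2S)$ costs $O(\rho N/S)$. Let $\bar\nu=\sum_i\nu_i$. Then
$$\mathbb E[1/S\mid\text{past}]\le\int_0^1e^{-\bar\nu(1-z)}dz\le1/\bar\nu.$$
For $\ell\ge1$ let $\hat u^-$ be the previous plug-in solution. Since $\vec m\ge\hat u^-/2$, (2) gives $\bar\nu\gtrsim n(\rho-\Delta(\hat u^-))$. Separate the cases $\Delta(\hat u^-)<\rho/2$ and $\Delta(\hat u^-)\ge\rho/2$, using $N/S\le1$ in the second. This gives
$$\mathbb E[\rho N/S]\lesssim N/n+\mathbb E\Delta(\hat u^-).$$

Combining this with (6) and $\Delta\lesssim N^{1-\beta}$, every round $t$ satisfies
$$\mathbb E\Delta(\vec m_t)\lesssim\min\{N^{1-\beta},N/t\}+W(1/t).$$
The first term sums to $O(N\ln(1+T/N^\beta))$. For $\varepsilon\ge0$ the second sums to $O(T^{1/3}+\sqrt{\varepsilon T})$. For $\varepsilon<0$ its sum is at most
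$$2\int_0^T\frac{dt}{t^{2/3}+|\varepsilon|t}=6\,\Phi(T,\varepsilon).\qquad∎$$

## 5 Lower bounds

**Theorem 2.** *For all $N\ge2$, $T\ge1$ and $\kappa\in[1,\kappa_0]$, every algorithm, even one that knows $T$, has some $\vec\gamma\in[0,1]^N$ with*
$$\mathcal R_T\gtrsim N\ln(1+T/N^\beta)+\Phi(T,\varepsilon).$$

*Proof.* It suffices to obtain each term on some instance.

Suppose two instances have nonnegative losses whose sum is at least $s$ at every allocation. By Le Cam's and Pinsker's inequalities, their expected losses on round $t$ sum to at least $s(1-\sqrt{\mathrm{KL}/2})$. Here KL is the divergence between the laws of the histories. A thread whose coefficient changes by $\delta$, to a value $\gamma'\gtrsim1$, adds at most
$$C\delta^2m^\beta/(1-\gamma'm^\beta)\tag{7}$$
to KL on a round in which it receives $m$.

Now let a coefficient be uniform on an interval of length at least $2\delta$, and pair each value with its shift by $\delta$. At least half of the values have a partner. By Jensen's inequality, the Bayes loss on round $t$ is at least $s/8$ whenever the average KL over the pairs is at most $1/2$. We call this the *shift bound*. It lets one prior serve all rounds, with a different $\delta$ for each.

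*Many threads.* Draw the $\gamma_i$ independently and uniformly from $[\gamma_0,2\gamma_0]$, where $\gamma_0\le1/4$ satisfies $Q(2\gamma_0)\ge(1-\beta)/2$. Then $-U''_{\gamma_i}(m)\asymp m^{\beta-2}$ and $u_i\asymp1/N$. Thus $\Delta(\vec m)\ge\sum_iL_i$, where
$$L_i=U_{\gamma_i}(u_i)+\lambda(m_i-u_i)-U_{\gamma_i}(m_i)\gtrsim N^{2-\beta}\min\{|m_i-u_i|,1/N\}^2.$$

Raise $\gamma_i$ by $\delta\le\gamma_0/2$, giving the optimum $\vec u'$. Marginal returns are equal at both optima, so (1) gives $|u_i'-u_i|+|u_j'-u_j|\gtrsim\delta/N$ for $j\ne i$. The other threads all move in the same direction, so $|u_j'-u_j|\le|u_i'-u_i|$. Hence $|u_i'-u_i|\gtrsim\delta/N$, and we may take $s\asymp N^{-\beta}\delta^2$ for the loss $L_i$.

Since $\sum_im_i^\beta\le N^{1-\beta}$, (7) shows that KL, averaged also over $i$, is $O(\delta^2tN^{-\beta})$. Take $\delta^2$ to be a small multiple of $\min\{1,N^\beta/t\}$. The shift bound, averaged over $i$, gives Bayes regret $\gtrsim N\min\{N^{-\beta},1/t\}$ on round $t$. Summing gives the first term. That term is $\gtrsim1$, so from now on we may assume $T\ge64$.

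*Two threads.* Let $\gamma_1,\gamma_2\in[\frac12,1]$ and let all other coefficients be zero. Put
$$F(x)=U_{\gamma_1}(\tfrac12+x)+U_{\gamma_2}(\tfrac12-x),$$
so that $\Delta(\vec m)\ge\max F-F(m_1-\frac12)$.

Marginal returns are unbounded near zero. So there is a constant $\alpha>0$ such that $F'\ge1$ for $x\le-\frac12+2\alpha$ and $F'\le-1$ for $x\ge\frac12-2\alpha$. In particular, giving either thread more than $1-\alpha$ costs at least $\alpha$.

Such allocations can be very informative, because a hit probability near 1 has small variance. However, if the coefficients that change are at most $1-w$, then (7) bounds the divergence per round by
$$C\delta^2\big(1+\Delta(\vec m)/w\big).\tag{8}$$
We also use two consequences of the formulas in Section 3. First, $\partial_\gamma U'_\gamma\ge\beta$. Second, for $\gamma\ge\frac12$, the number $U''_\gamma(\frac12)$ has the sign and order of $c\gamma-c^*$.

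*The critical window.* Let $w\le1/4$ with $Tw^2\ge4$, and put $r^2=|\varepsilon|+w^{2/3}$. Take $(\gamma_1,\gamma_2)=(1,1-\theta)$ with $\theta$ uniform on $[w,2w]$. Let $R$ be the Bayes regret.

For $\delta\le w/2$, let $\bar x$ maximize $F_\theta+F_{\theta+\delta}$. By (1) and stationarity,
$$\ln U'_1(\tfrac12+\bar x)-\ln U'_1(\tfrac12-\bar x)=O(w),$$
where $U_1$ is the curve with $\gamma=1$. Lemma 1, with $\vec\gamma=(1,1)$ and $\vec u=(\frac12,\frac12)$, gives $|\bar x|\lesssim r$.

The derivatives of $F_\theta$ and $F_{\theta+\delta}$ at $\bar x$ sum to zero and differ by at least $\beta\delta$. Hence $|F'_\theta(\bar x)|\ge\beta\delta/2$. For $|x|\le\frac12-\alpha$, symmetry cancels the linear term of $F_\theta''$, so
$$|F_\theta''(x)|\lesssim|\varepsilon|+w+x^2.$$
Step uphill from $\bar x$ by a small multiple of $\delta/r^2\le\min\{r,1\}$. This raises $F_\theta$ by $\gtrsim\delta^2/r^2$. Since $\bar x$ minimizes the sum of the two losses, we may take $s\asymp\delta^2/r^2$.

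By (8), the average KL before round $t$ is $O(\delta^2(t+R/w))$. For $t\ge w^{-2}$, apply the shift bound with $\delta^2$ a small multiple of $1/(t+R/w)$. Put $Y=r^2R$, and note that $R/w\le Y/w^2$. We obtain
$$Y\gtrsim\sum_{w^{-2}\le t\le T}\frac1{t+Y/w^2}\ \ge\ \ln\frac{Tw^2}{2+Y}.$$
As $Tw^2\ge4$, it follows that $Y\gtrsim\ln(Tw^2)$.

Choose $w=\max\{2T^{-1/2},|\varepsilon|^{3/2}/C\}$, with $C$ large enough that $w\le1/4$. Then
$$R\gtrsim\frac{\ln(2+|\varepsilon|T^{1/3})}{|\varepsilon|+T^{-1/3}}.$$
This is $\gtrsim\Phi(T,\varepsilon)$ whenever $\varepsilon T^{1/3}\le1$, which includes every $\varepsilon\le0$.

*Above the window.* Let $\varepsilon T^{1/3}>1$ and $w=(c-c^*)/4\asymp\varepsilon$. Let $\delta$ be a small multiple of $T^{-1/2}$, so that $\delta\le w$. Compare the instance $(1-w,1-w-\delta)$ with its mirror image.

Split $F$ for the first instance into even and odd parts $F_e$ and $F_o$. The mirror instance has objective $F_e-F_o$. Both coefficients satisfy $c\gamma-c^*\gtrsim\varepsilon$, so $F_e''(x)\ge C^{-1}\varepsilon-Cx^2$ for $|x|\le1/4$. A maximizer $\bar x$ of $F_e$ therefore has $|\bar x|\gtrsim\sqrt\varepsilon$. Also $|F_o(x)|\ge\beta\delta|x|$. At every allocation the two losses thus sum to at least
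$$2\max F-2F_e(\bar x)\ge2|F_o(\bar x)|\gtrsim\delta\sqrt\varepsilon.$$

If the regret on the first instance exceeds $\sqrt{\varepsilon T}$, we are done. Otherwise (8) gives $\mathrm{KL}\lesssim\delta^2(T+\sqrt{T/\varepsilon})\lesssim\delta^2T$, which is at most $1/2$ by the choice of $\delta$. The two regrets then sum to $\gtrsim T\delta\sqrt\varepsilon\asymp\sqrt{\varepsilon T}$, which has the order of $\Phi(T,\varepsilon)$. ∎

## 6 Discussion

We determined the minimax regret of learning a cache allocation for total IPC, in the power-law model with a known shared exponent. The three regimes have a simple interpretation. Near the even split between two threads with $\gamma\approx1$, the objective behaves like $\varepsilon x^2-x^4+\delta x$, where the tilt $\delta$ is known only to within $t^{-1/2}$. Below $\kappa^*$ there is one curved peak, at $\kappa^*$ one flat peak, and above it two peaks to choose between. However many threads there are, two of them suffice to produce the whole polynomial part of the regret.

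The bounds are worst-case over the coefficients. We have not optimized their dependence on $\beta$ and $\kappa_0$, studied approximate maximization, or run experiments. With different exponents the symmetry that identifies $\kappa^*$ is lost, and the location of the transition is open.

## References

[1] Y. Glassner and K. Crammer. Bandits meet computer architecture: Designing a smartly-allocated cache. arXiv:1602.00309, 2016.

[2] T. Lattimore, K. Crammer and C. Szepesvári. Optimal resource allocation with semi-bandit feedback. UAI, 2014.

[3] Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. ALT, 2018.

[4] F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.

[5] X. Fontaine, S. Mannor and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. ALT, 2020.

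[6] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. JMLR, 2017.

[7] L. Hsu, S. Reinhardt, R. Iyer and S. Makineni. Communist, utilitarian, and capitalist cache policies on CMPs: Caches as a shared resource. PACT, 2006.

[8] J. W. Pratt. Risk aversion in the small and in the large. Econometrica, 1964.

[9] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica, 1965.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
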